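\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\x}{\mathbf x}
\newcommand{\uu}{\mathbf u}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\widehat H_{N,k}}
\newcommand{\eps}{\varepsilon}

\title{Large deviations for the nearest neighbour entropy estimator on manifolds and for entropy based goodness of fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonenko, Makogin and Cadirci proved that the $k$th nearest neighbour estimator of Shannon entropy on a manifold is $L^2$-consistent if the density is bounded and compactly supported. We strengthen this to a large deviation principle, valid for every compactly supported density, without boundedness or continuity. The rate function is determined by the R\'enyi entropies of the density and by one function that depends only on $k$ and the dimension. We also show that the estimator converges exponentially fast if and only if the density belongs to $L^{1+s}$ and has a finite moment of order $s$ for some $s>0$. In that case it converges almost surely and in every $L^r$. As an application, the entropy based goodness of fit statistic for generalized von Mises--Fisher distributions has the same rate function under all null distributions.
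\end{abstract}

\section{Introduction}
Entropy estimates are used to test whether directional data follow a maximum entropy model. The entropy of the fitted model is compared with a nonparametric estimate, and the model is rejected when the two are far apart. The error probabilities of such a test are thus governed by the tails of the entropy estimator.

In this paper we study the estimator $\HH$ built from the $k$th nearest neighbour distances of $N$ independent observations with density $f$ on an $m$-dimensional manifold. It goes back to \citet{KL}. For bounded $f$ with compact support, its $L^2$-convergence to the Shannon entropy $H(f)$ was proved by \citet[Theorem 2.4]{PY} for $k=1$, and by \citet[Section 4.2]{LMC} for every fixed $k$.

More is known in Euclidean space. For $k=1$, \citet{BD} obtain $L^2$-consistency under conditions on maximal functions. \citet{DG} prove almost sure consistency for densities with finite entropy and bounded support, and they characterize $L^1$-consistency. These results give no rate. Central limit theorems are proved under additional regularity in \citet{PY}, \citet{DF} and \citet{BSY}. The possibility of exponential concentration is raised, without proof, in \citet[Remark 17]{SP}.

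We determine the exact exponential rate of the deviation probabilities. For every density with compact support, $\HH$ satisfies the large deviation principle with rate function
\[
I_f(t)=\sup_{\theta>-k/(k+1)}\left\{\theta t-\theta H_{1/(1+\theta)}(f)-\lambda(\theta)\right\},
\]
see Theorem \ref{main}. Here $H_p$ is the R\'enyi entropy of order $p$, and $\lambda$ is a convex function depending only on $k$ and $m$, with $\lambda(\theta)=O(\theta^2)$ at the origin. The same holds for all densities on $\R^m$ with finite moments of every order. The theorem also gives a necessary and sufficient condition for exponentially fast convergence. Bounded densities with compact support satisfy it, and the theorem of \citet{LMC} follows.

Large deviation principles for nearly additive and for stabilizing geometric functionals are due to \citet{SeY} and \citet{ScY}. For other nearest neighbour functionals of homogeneous samples see \citet{HJT} and \citet{HKO}, and for spacings on the line see \citet{ZJ}. The additional difficulties here are that the density is merely measurable and that the logarithm is singular at zero: a single tight cluster of $k+1$ points can cause a large deviation. Our main tools are a distribution-free bound for such clusters (Lemma \ref{cluster}) and a resampling argument that removes them. The block construction follows the subadditive method of \citet{Lanford}. The passage from uniform to general densities is modelled on \citet{BHH} and on the proof of Zador's theorem \citep[see][]{GL}. The order $1/(1+\theta)$ is familiar from coding theory \citep{Campbell}.

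Section 2 fixes notation and recalls known facts. Section 3 contains bounds for nearest neighbour distances. In Section 4 we prove a lower bound (Section 4.1), treat the uniform distribution (Section 4.2), prove upper bounds (Section 4.3) and deduce the main theorem (Section 4.4). Section 5 deals with goodness of fit tests.

\section{Preliminaries}
Let $\M\subset\R^d$ be an embedded $m$-dimensional $C^1$ manifold with volume measure $\nu$. Integrals without an indicated measure are taken with respect to $\nu$ or its powers. We write $B(x,r)$ for closed Euclidean balls, $\langle x\rangle=1+\|x\|$, $Q=[0,1]^m$, and $\|h\|_p=(\int |h|^p)^{1/p}$ for all $p>0$. For densities $f,g$ put
\[
H(f)=-\int f\log f,\qquad H_p(f)=\frac{1}{1-p}\log\int f^p,\qquad \KL(g\|f)=\int g\log\frac gf .
\]
The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

\begin{definition}
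A Borel set $K\subset\M$ is \emph{regular} if $C^{-1}r^m\le\nu(K\cap B(x,r))\le Cr^m$ for all $x\in K$ and $0<r\le1$.
\end{definition}

Throughout, $X,X_1,X_2,\dots$ are independent with a density $f$ that \emph{vanishes outside a regular set $K$}. This is no restriction if $\M$ is compact or $\M=\R^m$. On any $\M$ it holds for every compactly supported $f$, because a finite union of bi-Lipschitz images of $Q$ is regular. Covering by small balls shows that the upper bound in the definition extends to any bounded range of radii, and that $\int_K\langle x\rangle^{-d-1}<\infty$.

Fix $k\ge1$. Put $\theta_k=-k/(k+1)$ and $c_0=V_me^{-\psi(k)}$, where $V_m$ is the volume of the unit ball of $\R^m$ and $\psi$ is the digamma function. For a configuration $\x=(x_1,\dots,x_N)$ of $N>k$ distinct points, let $\rho_i=\rho_i(\x)$ be the Euclidean distance from $x_i$ to its $k$th nearest neighbour, and set
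\[
\xi_i(\x)=\log(c_0N\rho_i^m),\qquad S(\x)=\sum_i\xi_i,\qquad W(\x)=\sum_i\xi_i^-,\qquad S^L(\x)=\sum_i[\xi_i]_L .
\]
Here $\xi^-=\max(-\xi,0)$, and $[\xi]_L$ is the point of $[-L,L]$ nearest to $\xi$. For a subconfiguration $\x_U=(x_i)_{i\in U}$ these quantities are computed within $\x_U$, with $|U|$ in place of $N$. With $S_N=S(X_1,\dots,X_N)$, the estimator is
\[
\HH=\frac1N\sum_{i=1}^N\log\left(c_0(N-1)\rho_i^m\right)=\frac{S_N}{N}+\log\Big(1-\frac1N\Big).
\]
As $N\HH-S_N$ is deterministic and bounded, we may work with $S_N$. We write $S_N^\circ$ for $S_N$ when the sample is uniform on $Q\subset\R^m$.

For $0<\eta\le1$, an \emph{$\eta$-chart} is a map $\phi$ from an open subset of $\R^m$ onto an open subset of $\M$ with $e^{-\eta}\|u-v\|\le\|\phi(u)-\phi(v)\|\le e^\eta\|u-v\|$. It changes volumes by a factor between $e^{-m\eta}$ and $e^{m\eta}$. Countably many $\eta$-charts cover $\M$. An \emph{$\eta$-cell of side $s$} is the image under an $\eta$-chart of a closed cube of side $s$. By rescaling the cube, a configuration in the cell corresponds to a configuration $\uu$ in $Q$.

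\begin{definition}
Real random variables $\zeta_N$ satisfy the \emph{large deviation principle} (LDP) with a lower semicontinuous rate function $I:\R\to[0,\infty]$ if, for all open $G$ and closed $F$,
\[
\liminf_N \tfrac1N\log\pr(\zeta_N\in G)\ge-\inf_GI,\qquad \limsup_N\tfrac1N\log\pr(\zeta_N\in F)\le-\inf_FI .
\]
\end{definition}

The \emph{local rate}
\[
\underline I(t)=-\lim_{\eps\downarrow0}\liminf_N\tfrac1N\log\pr(|\zeta_N-t|<\eps)
\]
is lower semicontinuous, and the bound for open sets is equivalent to $\underline I\le I$. Writing $I^*(\theta)=\sup_t\{\theta t-I(t)\}$, we always have
\begin{equation}\label{varlow}
\liminf_N\tfrac1N\log\E e^{\theta N\zeta_N}\ge\underline I^*(\theta).
\end{equation}

\begin{lemma}[{\citealp[Theorem 4.1.11, Lemma 1.2.18, Theorem 4.3.1]{DZ}}]\label{dz}
Suppose that $\underline I$ is unchanged when $\liminf$ is replaced by $\limsup$, and that $\limsup_N N^{-1}\log\E e^{\theta N\zeta_N}<\infty$ on an open interval containing $0$. Then $\zeta_N$ satisfies the LDP with rate function $\underline I$, and $N^{-1}\log\E e^{\theta N\zeta_N}\to\underline I^*(\theta)$ on that interval.
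\end{lemma}

\begin{lemma}[{\citealp[Theorem 6.6]{BLM}}]\label{lsi}
Let $Z$ be a bounded function of $N$ independent variables, and let $Z_j$ be a function of all of them except the $j$th. Put $d\pr_\theta=e^{\theta Z}d\pr/\E e^{\theta Z}$. If $|\theta(Z-Z_j)|\le1$ for all $j$, then
$\KL(\pr_\theta\|\pr)\le\theta^2\,\E_\theta\sum_j(Z-Z_j)^2$.
\end{lemma}

The second lemma is the cited inequality combined with $e^x-x-1\le x^2$ for $|x|\le1$.

\section{Nearest neighbour distances}
In this section we first give bounds valid for all configurations, and then control the small distances in a random sample.

\subsection{Deterministic bounds}
The first lemma is the cone argument of \citet{Stone}.

\begin{lemma}\label{cone}
Adding a point to a configuration changes at most $C_0=C_0(k,d)$ of the distances $\rho_i$. Hence, for $N\ge k+2$, replacing one point changes $S^L$ by at most $C_1L$, where $C_1=4C_0+2$.
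\end{lemma}
\begin{proof}
A new point $y$ changes $\rho_i$ only if $\|x_i-y\|<\rho_i$. Cover $\R^d$ by finitely many cones with apex $y$ and angular diameter at most $\pi/3$. If one cone contained $k+1$ such points, the one farthest from $y$, say $x_i$, would be within $\|x_i-y\|<\rho_i$ of the other $k$. This is impossible.
\end{proof}

\begin{lemma}\label{pack}
(a) Every configuration in $Q$ satisfies $\sum_ie^{\xi_i}\le CN$.

(b) Let $\x$ be a configuration in $K$, let $x_*$ be its point of $(k+1)$th smallest norm, and put $D=m+d+1$. For every index set $U$ of size $n\ge1$,
\[
\sum_{i\in U}\xi_i(\x)\le n\log\frac{CN}n+D\sum_{i\in U}\log\langle x_i\rangle+mk\log\langle x_*\rangle .
\]
\end{lemma}
\begin{proof}
Put $r_i=\min(\rho_i,1)$. No point lies in $k+1$ of the balls $B(x_i,r_i/3)$, since the centre $x_i$ of the largest would have $k$ other centres within distance $2r_i/3<\rho_i$. By regularity,
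\begin{equation}\label{packing}
\sum_ir_i^m\langle x_i\rangle^{-d-1}\le C\int_K\langle x\rangle^{-d-1}\le C .
\end{equation}
For $K=Q$ this gives (a). Next, $\rho_i\le2\max(\|x_i\|,\|x_*\|)$. So $\rho_i\le2r_i\langle x_i\rangle$, except for at most $k$ indices, for which an extra factor $\langle x_*\rangle$ suffices. Now (b) follows from \eqref{packing} and the concavity of the logarithm.
\end{proof}

\begin{lemma}\label{add}
Suppose that $n>k$ of the $N$ points of $\x$ lie in an $\eta$-cell of side $s$, with coordinates $\uu$, and that all other points are at distance at least $\sigma s$ from the cell. Then the sum over these $n$ points satisfies
\[
\sum_i\Big|\xi_i(\x)-\xi_i(\uu)-\log\frac{Ns^m}n\Big|\le m\eta n+C(\sigma,k,m).
\]
\end{lemma}
\begin{proof}
We have $\min\{e^{-\eta}\rho_i(\uu),\sigma\}\le\rho_i(\x)/s\le e^\eta\rho_i(\uu)$. Thus each term with $\rho_i(\uu)\le\sigma$ is at most $m\eta$. By Lemma \ref{pack}(a) there are at most $C\sigma^{-m}$ other terms. They are bounded because $\sigma<\rho_i(\uu)\le\sqrt m$.
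\end{proof}

\subsection{Exponential moments}

\begin{lemma}\label{cluster}
Let $Y_1,\dots,Y_N$, $N>k$, be independent with a nonatomic law $\mu$ on $\R^d$, and put $\tau_i=N\mu(B(Y_i,4\rho_i))$. If $0<a<k/(k+1)$, $b=a(k+1)/k$ and $\delta>0$, then
\[
\E\prod_{i=1}^N\max\{1,(\delta/\tau_i)^a\}\le\exp\left(2N\sqrt{\delta/(1-b)}\right).
\]
\end{lemma}
\begin{proof}
Go through the indices with $\tau_i<\delta$ in increasing order of $\rho_i$. Retain $i$ if $B(Y_i,\rho_i)$ is disjoint from the balls retained before. Let $\Gamma$ be the set of retained indices, and put
\[
u_\Gamma(x)=N\min_{j\in\Gamma}\mu\big(B(x,2\|x-Y_j\|)\big),\qquad F=\{i\notin\Gamma:u_\Gamma(Y_i)<\delta\},
\]
with $u_\emptyset=\infty$.

If $\tau_i<\delta$ and $i\notin\Gamma$, then $\|Y_i-Y_j\|\le2\rho_i$ for some $j\in\Gamma$, so $u_\Gamma(Y_i)\le\tau_i$. If $j\in\Gamma$ and $Y_i$ is one of the $k$ nearest neighbours of $Y_j$, then $i\notin\Gamma$ and $B(Y_i,2\|Y_i-Y_j\|)\subset B(Y_j,3\rho_j)$, so $u_\Gamma(Y_i)\le\tau_j$. These sets of $k$ neighbours are disjoint for distinct $j\in\Gamma$. Therefore $|\Gamma|\le|F|$. Sharing the factor of each $j\in\Gamma$ equally among its $k$ neighbours and using $a+a/k=b$, we get
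\[
\prod_i\max\{1,(\delta/\tau_i)^a\}\le\prod_{i\in F}\big(\delta/u_\Gamma(Y_i)\big)^b\,\mathbf 1\{u_\Gamma(Y_i)<\delta\}.
\]
We bound the right side by its sum over all deterministic disjoint pairs $(\Gamma,F)$ with $|\Gamma|\le|F|$.

For fixed $y$, the set $A=\{x:\mu(B(x,2\|x-y\|))\le v\}$ satisfies $\mu(A)\le v$. Indeed, it is covered by the nested balls $B(y,\|x-y\|)$, $x\in A$, each of measure at most $v$. Hence $\mu(u_\Gamma\le v)\le v$ for all $v>0$, and
\[
\int_{\{u_\Gamma<\delta\}}(\delta/u_\Gamma)^b\,d\mu\le\int_0^\delta(\delta/v)^b\,dv=\frac\delta{1-b}=:z .
\]
Conditioning on $(Y_j)_{j\in\Gamma}$ shows that the term $(\Gamma,F)$ has expectation at most $z^{|F|}$. If $z\le1$, then $z^{|F|}\le z^{(|F|+|\Gamma|)/2}$ and the sum is at most $(1+2\sqrt z)^N$. If $z>1$, the sum is at most $(2+z)^N$. In both cases it is at most $(1+\sqrt z)^{2N}\le e^{2N\sqrt z}$.
\end{proof}

To apply this to an unbounded density, we use the majorant construction of \citet{RdF}.

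\begin{lemma}\label{crude}
Let $0<a<k/(k+1)$, and let $f\in L^q$ for some $q>1/(1-a)$. Then $\E e^{aW(X_1,\dots,X_N)}\le C^N$ for all $N>k$.
\end{lemma}
\begin{proof}
Put $p=1/(1-a)$ and $R=4c_0^{-1/m}$. We may assume $q<\infty$. For $x\in K$ let
\[
\mathsf Mh(x)=\sup_{0<r\le R}r^{-m}\int_{K\cap B(x,r)}|h| .
\]
By regularity $\mathsf M$ is bounded on $L^\infty(K)$, and by the $5r$-covering lemma it is of weak type $(1,1)$. By Marcinkiewicz interpolation it has a finite norm $A$ on $L^{q/p}(K)$. The function $w_0=\sum_{j\ge0}(2A)^{-j}\mathsf M^j(f^p)$ lies in $L^{q/p}(K)$ and satisfies $w_0\ge f^p$ and $\mathsf Mw_0\le2Aw_0$.

Put $w=\min(f,1)+w_0\mathbf 1\{w_0>1\}$ on $K$. This function is integrable. Since $w\le1+w_0$ and $w_0\le1+w$, we have $\mathsf Mw\le C(1+w)$. Moreover, $f\le2w(1+w)^{-a}$. Indeed, the right side increases in $w$, while $w\ge f$ where $f\le1$ and $w\ge f^p$ where $f>1$.

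Define $\tau_i$ by means of the probability measure $\mu$ with density proportional to $w$. If $\xi_i<0$, then $4\rho_i\le R$, and so $\tau_i\le C(1+w(x_i))e^{\xi_i}$. Consequently, for every $i$,
\[
f(x_i)e^{a\xi_i^-}\le Cw(x_i)\max(1,\tau_i^{-a}).
\]
Multiply over $i$, integrate, and apply Lemma \ref{cluster} with $\delta=1$.
\end{proof}

\section{Large deviations of the entropy estimator}
In this section we compare a general sample with uniform samples on the cube, first from below and then from above.

\subsection{Lower bound}
Put $\pi_n(t,\eps)=\pr(|S_n^\circ/n-t|<\eps)$. The functions $\varphi_j$ in the next statement are needed only in Section 5.

\begin{proposition}\label{blocks}
Let $g$ be a density such that $\log g$ and $\log f$ are bounded on $\{g>0\}$. Let $\varphi_1,\dots,\varphi_\ell$ be bounded Borel functions and let $\eps>0$. There is $n_0$ such that, for all $n\ge n_0$ and $t_1,t_2\in\R$, the events
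\[
E_N=\Big\{\Big|\frac{S_N}N-H(g)-\frac{t_1+t_2}2\Big|<2\eps,\quad \max_j\Big|\frac1N\sum_i\varphi_j(X_i)-\int\varphi_jg\Big|<\eps\Big\}
\]
satisfy
\[
\liminf_N\frac1N\log\pr(E_N)\ge\frac{\log\pi_n(t_1,\eps)+\log\pi_n(t_2,\eps)}{2n}-\KL(g\|f)-\eps .
\]
\end{proposition}
\begin{proof}
Fix a small $\eta$. The constants in $O(\eta)$ depend only on $m,f,g$ and the $\varphi_j$. By inner regularity there are finitely many disjoint compact sets $F_r\subset\{g>0\}$ of positive measure and total $g$-mass at least $e^{-\eta}$, such that $F_r$ lies in the image of an $\eta$-chart $\phi_r$ and the functions $\log f,\log g,\varphi_j$ oscillate by at most $\eta$ on $F_r$. Let $w_r$ be the $g$-masses of the $F_r$, normalized to have sum one. Let $f_r,g_r$ be the values of $f,g$ at a point of $F_r$.

Fix $n>k$ with both $\pi_n(t_i,\eps)>0$; otherwise there is nothing to prove. Fix $\delta>0$. For each $r$, tile $\R^m$ by cubes of volume $e^{-(m+3)\eta}n/(Ng_r)$. Call a cube good if $F_r'=\phi_r^{-1}(F_r)$ covers at least a fraction $1-\delta$ of it. Since $F_r'$ is compact, the total volume of the cubes meeting it tends to its Lebesgue measure $|F_r'|$ as $N\to\infty$. Hence so does the total volume of the good cubes. As $g_r|F_r'|\ge e^{-(m+2)\eta}w_r$, there are at least $(e^\eta+o(1))w_rN/n$ good cubes.

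Select $\lfloor N/n\rfloor$ good cubes in all, of which $w_rN/n+O(1)$ belong to the index $r$. Shrink them about their centres by the factor $e^{-\eta}$ and map them to $\M$. For large $N$ this gives $\eta$-cells whose sides $s_r$ satisfy
\begin{equation}\label{side}
\log(Ns_r^m/n)=-\log g_r+O(\eta),
\end{equation}
and a cell of side $s_r$ is at distance at least $(1-e^{-\eta})s_r$ from all other cells.

Consider the event on which the following hold.
\begin{itemize}
\item Each cell receives $n$ sample points, except one, which receives the remaining $n'\in[n,2n)$.
\item The points in a cell with index $r$ lie in $F_r$.
\item The coordinates satisfy $|S(\uu)/n-t_1|<\eps$ in a prescribed half of the ordinary cells (up to rounding), and $|S(\uu)/n-t_2|<\eps$ in the others.
\item In the exceptional cell $|S(\uu)|\le C_n$, where $C_n$ is such that $\pr(|S^\circ_{n'}|\le C_n)\ge1/2$ for all $n'\in[n,2n)$.
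\end{itemize}
On this event, Lemma \ref{add} and \eqref{side} give
\[
\Big|\frac{S_N}N-H(g)-\frac{t_1+t_2}2\Big|\le\eps+O(\eta)+\frac{C(\eta)}n+o(1),
\]
and the sample mean of $\varphi_j$ equals $\int\varphi_jg+O(\eta)+o(1)$.

In each cell, the second requirement excludes a set of configurations $\uu$ of Lebesgue measure at most $2n\delta e^{m\eta}$. For small $\delta$, the allowed $\uu$ therefore have measure at least $\pi_n(t_i,\eps)/2$ in an ordinary cell, and at least $1/4$ in the exceptional one. In the coordinates $\uu$, each sample point has density at least $e^{-(m+1)\eta}f_rs_r^m$ on the allowed set. By Stirling's formula, the labels can be allotted to the cells in $\exp\{N[\log(N/n)+O(n^{-1}\log n)+o(1)]\}$ ways. Using \eqref{side} again, we find that $N^{-1}$ times the logarithm of the probability of the event is at least
\[
\frac{\log\pi_n(t_1,\eps)+\log\pi_n(t_2,\eps)}{2n}+\sum_rw_r\log\frac{f_r}{g_r}+O(\eta)+O\Big(\frac{\log n}n\Big)+o(1).
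\]
The sum over $r$ equals $-\KL(g\|f)+O(\eta)$. It remains to choose first $\eta$ small and then $n_0$ large.
\end{proof}

\subsection{The uniform distribution}
Let $J$ be the local rate of $S_N^\circ/N$ and put $\lambda=J^*$. Both functions depend only on $k$ and $m$.

\begin{proposition}\label{cube}
The function $J$ is convex, so that $J=\lambda^*$. For $\theta>\theta_k$,
\[
\lambda(\theta)=\lim_N\tfrac1N\log\E e^{\theta S_N^\circ}<\infty ,
\]
and $\lambda(\theta)=\infty$ for $\theta\le\theta_k$.
\end{proposition}
\begin{proof}
Apply Proposition \ref{blocks} with $\M=\R^m$ and $f=g=\mathbf 1_Q$. For $t_1=t_2=t$ it gives
\[
\liminf_N\tfrac1N\log\pi_N(t,2\eps)\ge\limsup_n\tfrac1n\log\pi_n(t,\eps)-\eps ,
\]
which is the first hypothesis of Lemma \ref{dz}. The second holds on $(\theta_k,\infty)$ by Lemmas \ref{pack}(a) and \ref{crude}. For general $t_1,t_2$ the proposition shows that $J$ is midpoint convex. Being lower semicontinuous, $J$ is convex.

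Let $\theta_k<\theta<0$ and $N=(k+1)j^m$, and divide $Q$ into $j^m$ equal cubes. With probability at least $e^{-N}$, each cube receives exactly $k+1$ points. Restricting the search for neighbours to a point's own cube can only increase $\rho_i$. So on this event $S_N^\circ$ is at most a sum of $j^m$ independent copies of $S^\circ_{k+1}$, and
\[
\lambda(\theta)\ge-1+(k+1)^{-1}\log\E e^{\theta S_{k+1}^\circ}.
\]
The diameter $\Delta$ of $k+1$ uniform points satisfies $\pr(\Delta\le r)\ge cr^{mk}$ for $r\le1$. Hence $\E e^{\theta_kS^\circ_{k+1}}\ge c\,\E\Delta^{-mk}=\infty$. By Fatou's lemma, $\lambda(\theta)\to\infty$ as $\theta\downarrow\theta_k$. The last claim follows from the convexity of $\lambda$.
\end{proof}

\begin{proposition}\label{quad}
We have $J(0)=0$ and $J(t)\ge c\min(t^2,|t|)$. Hence $\lambda\ge0$, and $\lambda(\theta)\le C\theta^2$ near $0$.
\end{proposition}
\begin{proof}
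The sample is uniform on $Q$. Put $W_s=\sum_i(\xi_i^--s)^+$ for $s\ge0$. Since $\tau_i\le Ce^{\xi_i}$, Lemma \ref{cluster} with $a=1/4$ and $\delta=Ce^{-s}$ gives
\begin{equation}\label{Ws}
\log\E e^{W_s/4}\le CNe^{-s/2}.
\end{equation}

Let $L\ge1$ and $Z=S^L$. The constants below do not depend on $L$. Let $Z_j$ be the same sum after deleting the $j$th point, with the normalizing factor $N$ kept. Define $\xi_i'\ge\xi_i$ like $\xi_i$, but with the $(k+1)$th neighbour. A deletion turns $\xi_i$ into $\xi_i'$ for at most $C_0$ indices $i$, and almost surely each $i$ is affected by only $k$ deletions. Thus $|Z-Z_j|\le C_1L$, and
\[
\sum_j(Z-Z_j)^2\le C\sum_i\left\{((\xi_i')^+)^2+\min(\xi_i^-,L)^2\right\}\le CN+C\int_0^LW_s\,ds ,
\]
where we used Lemma \ref{pack}(a) with $k+1$ in place of $k$.

Put $\mathcal K(\theta)=\KL(\pr_\theta\|\pr)$. The variational formula for relative entropy and \eqref{Ws} give $\E_\theta W_s\le4\mathcal K(\theta)+CNe^{-s/2}$. For $|\theta|\le c/L$ with $c$ small, Lemma \ref{lsi} yields $\mathcal K(\theta)\le C\theta^2(N+L\mathcal K(\theta))$, and hence $\mathcal K(\theta)\le C\theta^2N$. The derivative of $\theta^{-1}\log\E e^{\theta(Z-\E Z)}$ is $\mathcal K(\theta)/\theta^2$. Integrating (Herbst's argument), we obtain
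\begin{equation}\label{herbst}
\log\E e^{\theta(Z-\E Z)}\le CN\theta^2,\qquad|\theta|\le c/L .
\end{equation}

By the Poisson limit for binomial laws, $NV_m\rho_1^m$ converges in law to a Gamma$(k,1)$ variable $G$, and $\E\log G=\psi(k)$. So $\E Z/N\to\E[\log G-\psi(k)]_L=O(e^{-L})$. Also, $|S_N^\circ-Z|\le W_L+CNe^{-L}$ by Lemma \ref{pack}(a). For small $t>0$ take $L=4\log(1/t)$. Use \eqref{Ws}, and use \eqref{herbst} with $|\theta|$ a small multiple of $t$. For large $N$ this gives
\[
\pr(|S_N^\circ|\ge tN)\le\pr(W_L\ge tN/3)+\pr(|Z-\E Z|\ge tN/3)\le e^{N(Ct^2-t/12)}+2e^{-cNt^2}.
\]
Therefore $J(0)=0$ and $J(\pm2t)\ge ct^2$ for small $t$. The remaining claims follow by convexity.
\end{proof}

\subsection{Upper bounds}
Define
\begin{equation}\label{Lambda}
\Lambda_f(\theta)=\lambda(\theta)+\log\|f\|_{1/(1+\theta)}\quad(\theta>\theta_k),\qquad\Lambda_f(\theta)=\infty\quad(\theta\le\theta_k).
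\end{equation}
The logarithmic term equals $\theta H_{1/(1+\theta)}(f)$, which is read as $0$ at $\theta=0$. From now on $p=1/(1+\theta)$.

An \emph{$\eta$-step function} is a finite sum $h=\sum_jh_j\mathbf 1_{Q_j}$ with $h_j>0$ and disjoint $\eta$-cells $Q_j$. Such functions approximate $f$ in two stages. First approximate $f$ from below by a simple function carried by disjoint compact sets, each lying in an $\eta$-chart. Then cover these sets, in coordinates, by the cubes of a fine grid, and shrink the cubes slightly. The second stage gives uniformly bounded $\eta$-step functions, supported in a fixed compact set, which converge in measure to the simple function. Consequently, if $\|f\|_p<\infty$ and $\int f\langle x\rangle^b<\infty$ with $b\ge0$, then for all $\eta,\delta>0$ there is an $\eta$-step function $h$ with
\begin{equation}\label{approx}
\int h=1,\qquad\int|f-h|\langle x\rangle^b\le\delta,\qquad\|h\|_p\le e^\eta\|f\|_p .
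\end{equation}

\begin{lemma}\label{step}
Let $h$ be an $\eta$-step density, and let $A\ge\|h\|_p$. With $C$ depending only on $\theta,k,m$, the following hold for samples from $h$.

(a) If $\theta>0$, then $\limsup_N N^{-1}\log\E_he^{\theta S_N}\le\lambda(\theta)+\log A+C\eta$.

(b) If $\theta_k<\theta<0$ and $L>0$, then
\[
\limsup_N\tfrac1N\log\E_he^{\theta S^L}\le\lambda(\theta)+\log A+C\eta+(C+A^{-1})e^{\theta L/2}.
\]
\end{lemma}
\begin{proof}
Put $v_j=\nu(Q_j)$ and condition on the numbers $n_j=Nq_j$ of points in the cells. There are polynomially many possibilities, and each has probability at most $\prod_j(h_jv_j/q_j)^{n_j}$. Empty cells are omitted from all sums and products.

The cells are at positive distance from each other. Put $y_j=\log(v_j/q_j)$. In a cell with $n_j>k$, Lemma \ref{add} allows us to replace $\xi_i(\x)$ by $\xi_i(\uu)+y_j$, with total error at most $2m\eta n_j+O(1)$. The coordinates of the points are conditionally independent, with densities at most $e^{2m\eta}$. In a cell with $n_j\le k$, both $\xi_i(\x)$ and $y_j$ are $O(\log N)$, so these cells contribute only a polynomial factor. Finally, $\E e^{\theta S_n^\circ}\le C(\eta)e^{n(\lambda(\theta)+\eta)}$ for all $n>k$, by Proposition \ref{cube} and Lemma \ref{crude}.

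It follows that the $\limsup$ in (a) is at most
\[
\lambda(\theta)+C\eta+\sup_q\sum_jq_j\log z_j,\qquad z_j=h_j(v_j/q_j)^{1+\theta}.
\]
Here $\sum_jq_jz_j^p\le\|h\|_p^p\le A^p$. Applying $\log z\le(z^p-1)/p$ to $z_j/A$ proves (a).

For (b), note that
\[
[\xi+y]_L\ge\min(\xi,L/2)+\min(y,L/2)\ge\xi-e^{\xi-L/2}+\min(y,L/2).
\]
By Lemma \ref{pack}(a), the terms $e^{\xi_i(\uu)-L/2}$ sum to at most $CNe^{-L/2}$. So the same computation applies, with an extra term $Ce^{-L/2}$ and with $z_j$ replaced by $\max(z_j,z_j')$, where $z_j'=e^{\theta L/2}h_jv_j/q_j$. Since now $p>1$, we have $\log\max(z,z')\le(z^p-1)/p+z'$. Apply this to $z_j/A$ and $z_j'/A$, and use $\sum_jq_jz_j'\le e^{\theta L/2}$.
\end{proof}

\begin{proposition}\label{upper}
We have $\limsup_N N^{-1}\log\E e^{\theta S_N}\le\Lambda_f(\theta)<\infty$ in each of the following cases:

(a) $\theta>0$ and $\E\|X\|^{(D+1)\theta}<\infty$;

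(b) $\theta_k<\theta<0$ and $f\in L^q$ for some $q>1/(1+\theta)$.
\end{proposition}
\begin{proof}
(a) Put $\omega(x)=\langle x\rangle^{(D+1)\theta}$. By H\"older's inequality,
\[
\int f^p\le\Big(\int f\omega\Big)^p\Big(\int_K\langle x\rangle^{-D-1}\Big)^{1-p}<\infty .
\]
Fix a small $\eta$. Take $h$ as in \eqref{approx}, with $b=(D+1)\theta$ and a number $\delta\le1$ to be chosen. Since $f\le h+|f-h|$,
\[
\E e^{\theta S_N}\le\sum_{U\subset\{1,\dots,N\}}\int_{K^N}e^{\theta S(\x)}\prod_{i\notin U}h(x_i)\prod_{i\in U}|f-h|(x_i).
\]

For $N\ge(m+1)k$ we have $mk\log\langle x_*\rangle\le\sum_i\log\langle x_i\rangle$. So Lemma \ref{pack}(b) gives $e^{\theta S(\x)}\le C^N\prod_i\omega(x_i)$. The terms with $|U|>\eta N$ thus contribute at most $C^N\delta^{\eta N}$, with $C$ independent of $h$. Choose $\delta$ so that this is at most $e^{N\Lambda_f(\theta)}$.

Let $|U|=n\le\eta N$. For large $N$, more than $k$ points lie in the support of $h$, so $\|x_*\|$ is bounded. Deleting points can only increase the remaining distances, and $(N-n)\log(N/(N-n))\le n$. Hence Lemma \ref{pack}(b) gives
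\[
S(\x)\le S(\x_{U^c})+n\log(CN/n)+D\sum_{i\in U}\log\langle x_i\rangle+O(1).
\]
The term indexed by $U$ is therefore at most $O(1)(CN/n)^{\theta n}\E_he^{\theta S_{N-n}}$. There are at most $(eN/n)^n$ sets of size $n$. By Lemma \ref{step}(a), the $\limsup$ is at most $\Lambda_f(\theta)+C\eta\log(1/\eta)$. Let $\eta\downarrow0$.

(b) Put $a=-\theta$ and $\mathbf X=(X_1,\dots,X_N)$. Lemma \ref{crude} applies to some $a'>a$. Since $-S\le W$, we can fix $A$ so large that
\[
\E[e^{-aS_N};W(\mathbf X)>AN]\le e^{-(a'-a)AN}\E e^{a'W(\mathbf X)}\le e^{N\Lambda_f(\theta)} .
\]
Fix $0<\eta<1/(k+1)$, and choose integers $L_1\ge L_0\ge1/\eta$ with $\eta\sum_{L=L_0}^{L_1}L^{-1}>A$.

Let $n(L)$ be the number of indices with $\xi_i<-L$. Then $\sum_{L\ge1}n(L)\le W$. So on $\{W\le AN\}$ there is an integer $L\in[L_0,L_1]$ with $Ln(L)\le\eta N$. Let $U$ consist of these $n(L)$ indices and the indices of their $k$ nearest neighbours. Then $U$ is empty or $|U|>k$, and
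\begin{equation}\label{sizeU}
|U|\le(k+1)\eta N/L\le\eta N .
\end{equation}
If $\xi_i(\mathbf X)<-L$, then $\rho_i(\mathbf X_U)=\rho_i(\mathbf X)$, so $\xi_i(\mathbf X_U)\le\xi_i(\mathbf X)$. With $W(\mathbf X_\emptyset)=0$, we conclude that
\[
S_N\ge S^L(\mathbf X)-W(\mathbf X_U).
\]

We now sum over all deterministic pairs $(L,U)$ of this kind. For such a pair, let $\mathbf X'$ be obtained by replacing the $X_i$, $i\in U$, by independent copies. Then $\mathbf X'$ has the law of $\mathbf X$ and is independent of $\mathbf X_U$. By Lemma \ref{cone} and \eqref{sizeU}, $S^L(\mathbf X)\ge S^L(\mathbf X')-C\eta N$. By Lemma \ref{crude}, $\E e^{aW(\mathbf X_U)}\le C^{|U|}$. There are at most $(e/\eta)^{\eta N}$ sets $U$. Hence, with $C$ independent of $\eta$,
\begin{equation}\label{trunc}
\E[e^{-aS_N};W\le AN]\le e^{CN\eta\log(1/\eta)}\sum_{L=L_0}^{L_1}\E e^{-aS^L}.
\end{equation}

Take $h$ as in \eqref{approx}, with $b=0$ and $\delta=\eta e^{-C_1L_1}$. The function $G=e^{-aS^L}$ changes by a factor at most $e^{C_1L}$ when one point is replaced. So, with the other coordinates fixed,
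\[
\int G\,f(x_i)\,\nu(dx_i)\le\left(1+e^{C_1L}\|f-h\|_1\right)\int G\,h(x_i)\,\nu(dx_i).
\]
Applying this to each coordinate gives $\E e^{-aS^L}\le e^{\eta N}\E_he^{-aS^L}$ for $L\le L_1$. By \eqref{trunc} and Lemma \ref{step}(b), the $\limsup$ is at most $\Lambda_f(\theta)+C\eta\log(1/\eta)+Ce^{-a/(2\eta)}$. Let $\eta\downarrow0$.
\end{proof}

\subsection{The main theorem}
Put $I_f=\Lambda_f^*$ and $\theta_f=\inf\{\theta:\Lambda_f(\theta)<\infty\}\in[\theta_k,0]$. We call $\HH$ \emph{exponentially consistent} if
\[
\limsup_N\tfrac1N\log\pr(|\HH-H(f)|\ge\eps)<0\quad\text{for every }\eps>0 .
\]

\begin{theorem}\label{main}
Let $k\ge1$, and let $f$ be a density on $\M$ that vanishes outside a regular set.

(i) If $f$ has compact support, or more generally if $\E\|X\|^s<\infty$ for all $s>0$, then $\HH$ satisfies the LDP with rate function $I_f$. Moreover,
\[
\lim_N\tfrac1N\log\E e^{\theta N\HH}=\Lambda_f(\theta)\qquad\text{for all }\theta\ne\theta_f .
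\]

(ii) Suppose that $\int f|\log f|<\infty$. Then $\HH$ is exponentially consistent if and only if
\begin{equation}\label{cond}
\int f^{1+s}<\infty\quad\text{and}\quad\E\|X\|^s<\infty\quad\text{for some }s>0 .
\end{equation}

(iii) Under \eqref{cond} the entropy is finite, and there is $c>0$ such that, for all $\eps>0$,
\[
\limsup_N\tfrac1N\log\pr(|\HH-H(f)|\ge\eps)\le-c\min(\eps^2,\eps).
\]
Furthermore, $\HH\to H(f)$ almost surely and in $L^r$ for every $r<\infty$.
\end{theorem}
\begin{proof}
We first show, without moment assumptions, that the local rate $\underline I$ of $S_N/N$ satisfies
\begin{equation}\label{low}
\underline I\le I_f .
\end{equation}
For $g$ as in Proposition \ref{blocks}, take $t_1=t_2=s$ there, and let $n\to\infty$ and then $\eps\downarrow0$. This gives
\begin{equation}\label{lowg}
\underline I(H(g)+s)\le J(s)+\KL(g\|f).
\end{equation}

For large $M$ let $f_M=f\mathbf 1\{1/M\le f\le M\}$ and $R_M(\theta)=(1+\theta)\log\int f_M^{1/(1+\theta)}$. The function $R_M$ is smooth on $(-1,\infty)$, and it is convex by H\"older's inequality. If $g_\theta$ is the density proportional to $f_M^{1/(1+\theta)}$, direct computation gives
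\[
R_M'(\theta)=H(g_\theta),\qquad R_M(\theta)=\theta H(g_\theta)-\KL(g_\theta\|f).
\]
Define $\Lambda_M$ by \eqref{Lambda} with $f_M$ in place of $f$. It is convex, lower semicontinuous and not affine, so the domain of $\Lambda_M^*$ is a nondegenerate interval.

Every interior point $t$ of this interval is a subgradient of $\Lambda_M$ at some $\theta>\theta_k$. Thus $t=H(g_\theta)+s$, where $s$ is a subgradient of $\lambda$ at $\theta$, and $J(s)=\theta s-\lambda(\theta)$. By \eqref{lowg},
\[
\underline I(t)\le\theta t-\Lambda_M(\theta)=\Lambda_M^*(t).
\]
The inequality extends to the end points, because $\underline I$ is lower semicontinuous and $\Lambda_M^*$ is convex.

By monotone convergence $\Lambda_M\uparrow\Lambda_f$, so $\Lambda_f$ is convex and lower semicontinuous. The decreasing limit $\inf_M\Lambda_M^*$ is nonnegative and convex, and its conjugate is $\Lambda_f$. Its greatest lower semicontinuous minorant is therefore $I_f$. This proves \eqref{low}.

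(i) By Proposition \ref{upper}, $\limsup_N N^{-1}\log\E e^{\theta S_N}\le\Lambda_f(\theta)$ for all $\theta\neq\theta_f$, and trivially for $\theta=0$. The reverse bound follows from \eqref{varlow} and \eqref{low}, since $I_f^*=\Lambda_f$. The bound for open sets is \eqref{low}.

For closed sets, let $t_0\in[-\infty,\infty)$ be the right derivative of $\Lambda_f$ at $0$. The supremum defining $I_f(t)$ may be restricted to $\theta\ge0$ if $t\ge t_0$, and to $\theta\le0$ if $t\le t_0$. If $\theta_f<0$, then by convexity it is unchanged by omitting $\theta_f$. Chernoff's inequality thus bounds the exponential rate of $\pr(S_N\ge Nt)$ for $t\ge t_0$, and that of $\pr(S_N\le Nt)$ for $t\le t_0$, by $-I_f(t)$. A closed set $F$ is covered by at most two such half-lines with end points in $F$, unless $t_0=-\infty$ and $F$ is unbounded below. In that case $I_f$ is nondecreasing with infimum $-\Lambda_f(0)=0$, and the bound is trivial.

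(iii) Under \eqref{cond}, Proposition \ref{upper} applies to all nonzero $\theta$ near $0$. In particular $\E f(X)^u<\infty$ for $u$ near $0$. So the entropy is finite and $\log\|f\|_{1/(1+\theta)}=\theta H(f)+O(\theta^2)$. By Proposition \ref{quad}, $\Lambda_f(\theta)\le\theta H(f)+C\theta^2$ near $0$. Chernoff's inequality gives the stated bound, and the Borel--Cantelli lemma gives almost sure convergence. For small $\theta>0$, the quantities
\[
\E e^{\pm\theta\HH}\le\big(\E e^{\pm\theta N\HH}\big)^{1/N}
\]
stay bounded as $N\to\infty$. Hence all powers of $\HH$ are uniformly integrable for large $N$.

(ii) Sufficiency is contained in (iii). Suppose that $\int f^{1+s}=\infty$ for all $s>0$. Then $\Lambda_f(\theta)=\infty$ for $\theta<0$. For $\theta\ge0$, Jensen's inequality and $\lambda\ge0$ give $\Lambda_f(\theta)\ge\theta H(f)$. So $I_f=0$ on $(-\infty,H(f)]$, and \eqref{low} rules out exponential consistency.

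Suppose instead that $\E\|X\|^s=\infty$ for all $s>0$, and let $\delta>0$. Then $\pr(\|X\|>e^{3N})\ge e^{-\delta N}$ for infinitely many $N$. Let $G=\{x:\|x\|\le M,\ f(x)\le M\}$, and let $g$ be the conditional density of $X$ given $X\in G$. Choose $M$ so that $\pr(X\in G)\ge e^{-\delta}$ and $H(g)\ge H(f)-1$. Condition on $X_1,\dots,X_{N-1}\in G$ and $\|X_N\|>e^{3N}$. For large $N$ the last point does not affect the other distances, and $S_N\ge S_{N-1}+3N$. By (iii) applied to $g$, $S_{N-1}/N\to H(g)$ in conditional probability. Thus
\[
\pr(\HH\ge H(f)+1)\ge\tfrac12e^{-2\delta N}
\]
for infinitely many $N$. As $\delta$ is arbitrary, $\HH$ is not exponentially consistent.
\end{proof}

\begin{remark}
A bounded density with compact support satisfies \eqref{cond}, so (iii) with $r=2$ contains the $L^2$-consistency theorem of \citet{LMC}. The speed $N$ cannot be improved for any density with finite entropy. Indeed, $\Lambda_f(\theta)\ge\theta H(f)$ gives $I_f(H(f)-\eps)\le k\eps/(k+1)$, and \eqref{low} applies.
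\end{remark}

\begin{remark}
We have no closed form for $\lambda$ in general. For $k=m=1$ it can be computed from the uniform law on a circle of length one, for which $\Lambda_f=\lambda$. Replacing chords by arcs changes $S_N$ by $O(1)$. The spacings are independent exponential variables $E_i$ divided by their sum, and they are independent of that sum. With cyclic indices, $\E\prod_i\min(E_i,E_{i+1})^\theta=\operatorname{tr}\mathsf T_\theta^N$, where $\mathsf T_\theta$ is the symmetric Hilbert--Schmidt operator with kernel $\min(x,y)^\theta$ on $L^2(\R_+,e^{-x}dx)$. Stirling's formula then gives
\[
\lambda(\theta)=\log\|\mathsf T_\theta\|+\theta(1+\gamma+\log2)-(1+\theta)\log(1+\theta),\qquad\theta>-1/2,
\]
where $\gamma$ is Euler's constant.
\end{remark}

\section{Goodness of fit tests}
In this section $\M$ is compact, and $\mathcal F$ is a family of densities whose logarithms are bounded and form a totally bounded set in the supremum norm. To test the hypothesis $f\in\mathcal F$, consider
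\[
T_N=-\sup_{h\in\mathcal F}\frac1N\sum_{i=1}^N\log h(X_i)-\HH .
\]
The three generalized von Mises--Fisher families of \citet{LMC} on $\mathbb S^{d-1}$ meet this assumption when $(\alpha,\kappa)$ ranges over a compact subset of $(0,\infty)^2$, because their log-densities are jointly continuous in the parameters and the argument. For these families, $T_N$ is the maximum likelihood version of the statistic in Section 6 of that paper whenever the maximizer solves the likelihood equation in $\kappa$.

\begin{theorem}\label{test}
(i) For every $f\in\mathcal F$, the statistic $T_N$ satisfies the LDP with rate function $t\mapsto J(-t)$, which depends only on $k$ and $m$.

(ii) If $f$ is any density and $x<\inf_{h\in\mathcal F}\KL(f\|h)$, then $\limsup_N N^{-1}\log\pr(T_N\le x)<0$.
\end{theorem}
\begin{proof}
Let $h_1,\dots,h_\ell\in\mathcal F$ be such that their logarithms form an $\eps$-net.

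(i) Apply Proposition \ref{blocks} with $g=f$, $t_1=t_2=-t$ and $\varphi_j=\log h_j$. On $E_N$, the supremum in $T_N$ is within $3\eps$ of $\sup_{h\in\mathcal F}\int f\log h=-H(f)$. So $|T_N-t|<6\eps$ on $E_N$ for large $N$. Letting $n\to\infty$ and then $\eps\downarrow0$ proves the bound for open sets.

Put $Y_h=S_N+\sum_i\log h(X_i)$. Proposition \ref{upper}, applied to the density proportional to $fh^\theta$, gives for $\theta>\theta_k$
\[
\limsup_N\tfrac1N\log\E e^{\theta Y_h}\le\lambda(\theta)+\log\|fh^\theta\|_{1/(1+\theta)} .
\]
The last term vanishes if $h=f$. It is nonpositive if $\theta\ge0$, by H\"older's inequality. Let $x\ge0$. If $T_N\ge x$, then $Y_f/N\le-x+o(1)$. If $T_N\le-x$, then $Y_{h_j}/N\ge x-\eps$ for some $j$. Use Chernoff's inequality, with $\theta\le0$ in the first case and $\theta\ge0$ in the second. Letting $\eps\downarrow0$ and optimizing over $\theta$, we get
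\[
\limsup_N\tfrac1N\log\pr(T_N\ge x)\le-J(-x),\qquad\limsup_N\tfrac1N\log\pr(T_N\le-x)\le-J(x).
\]
These imply the bound for closed sets.

(ii) The number $A=\inf_{h\in\mathcal F}(-\int f\log h)$ is finite, and $H(f)\in[-\infty,\infty)$. By assumption we can choose $\eps$ with $A-x-2\eps>H(f)$. By Hoeffding's inequality for the $\log h_j$, we have $T_N\ge A-2\eps-\HH$ outside an event of exponentially small probability. As $\theta\downarrow0$, $\lambda(\theta)/\theta\to0$ by Proposition \ref{quad}, and $H_{1/(1+\theta)}(f)\to H(f)$ by monotone convergence. So Proposition \ref{upper}(a) with a small $\theta$ shows that $\pr(\HH\ge A-x-2\eps)$ is exponentially small.
\end{proof}

Thus the test that rejects when $|T_N|\ge x$, for a fixed $x>0$, has an exponentially small error probability under each null distribution. The same is true under each alternative density whose divergence from $\mathcal F$ exceeds $x$, including densities of infinite entropy. Part (i) is an asymptotic counterpart of a feature of the tables in \citet{LMC}, where the simulated critical values vary little with the parameters and with the type of the distribution.

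\end{document}
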